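# Nearly Tight Smoothed Bounds on the Longest FLIP Sequence for Squared Euclidean Maximum Cut in Constant Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Etscheid and Röglin studied the local search algorithm FLIP for the Maximum-Cut Problem on $n$ points with squared Euclidean distances. They proved that, in constant dimension and under Gaussian noise of standard deviation $\sigma$, the expected length of the longest improving sequence is polynomial in $n$ and $1/\sigma$.

We determine the optimal exponents of this polynomial. For every constant dimension $d\ge2$ and all $2^{-n^{1/8}}\le\sigma\le1$, we construct instances whose perturbation admits, with high probability, an improving sequence of length $\Omega(n^2/(\sigma\log^{16}(n/\sigma)))$. We also prove an upper bound of $n^{2+o(1)}/\sigma$ for every constant dimension and all $\sigma\le1$. As in the work of Etscheid and Röglin, the initial cut and the pivot rule are adversarial.

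## 1 Introduction

Local search is a standard approach to clustering, and smoothed analysis is the standard explanation of its speed. The polynomials that such analyses produce often have large degree. Without lower bounds, one cannot tell how much of this degree is due to the algorithm and how much to the proof.

We answer this question for the Maximum-Cut Problem with squared Euclidean distances, which is equivalent to min-sum 2-clustering. Here $n$ points in $\mathbb R^d$ are to be split into two sides so as to maximize the sum of $\|x-y\|^2$ over all pairs on different sides. The FLIP algorithm repeatedly moves a single point to the other side, provided that this strictly increases the sum.

We use the model of Etscheid and Röglin [7]. An adversary chooses $n$ means in $[0,1]^d$, and every coordinate receives independent Gaussian noise of standard deviation $\sigma$. The *number of steps* of the resulting instance is the length of its longest sequence of improving moves. The *smoothed number of steps* $T_d(n,\sigma)$ is the supremum of the expected number of steps over all choices of the means. For $\sigma\le1$, the analysis in [7] gives $T_d(n,\sigma)\le 2^{O(d^2)}n^{O(d)}\sigma^{-9}$. Our main result limits how far this bound can be improved.

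**Theorem 1.** *Let $d\ge2$ be constant, let $n$ be sufficiently large, and let $2^{-n^{1/8}}\le\sigma\le1$. There are $n$ means in $[0,1]^d$ and an initial cut such that, with probability $1-O(n^{-1/5})$, the perturbed instance has an improving sequence from this cut of length*
$$\Omega\left(\frac{n^2}{\sigma\log^{16}(n/\sigma)}\right).$$
*In particular, this is a lower bound on $T_d(n,\sigma)$.*

We complement this with an upper bound that has the same exponents.

**Theorem 2.** *For every constant $d$ and all $0<\sigma\le1$, we have $T_d(n,\sigma)\le 2^{O(\sqrt{\log n})}\cdot n^2/\sigma$.*

Hence, for constant $d\ge2$ and $\sigma\le1$ with $\log(1/\sigma)\le n^{o(1)}$,
$$T_d(n,\sigma)=n^{2\pm o(1)}/\sigma .$$
This covers constant as well as polynomially small noise. Choosing $\sigma=2^{-n^{1/8}}$ in Theorem 1 also yields a worst-case bound.

**Corollary 3.** *There are sets of $n$ points in the plane on which FLIP for squared Euclidean distances can make $\Omega(2^{n^{1/8}})$ steps.*

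Our lower bounds concern the longest improving sequence, which is the quantity bounded in [7]. The sequence is chosen after the noise is revealed, and we make no claim about any particular pivot rule.

### 1.1 Related Work

Smoothed analysis goes back to Spielman and Teng [13]. Finding a locally optimal cut in a weighted graph is PLS-complete [11]. When the edge weights are perturbed independently, quasi-polynomial bounds for FLIP on arbitrary graphs were shown in [6, 4], and polynomial bounds on complete graphs in [1, 3]. Michel and Scott [10] proved a superpolynomial smoothed lower bound for the variant that moves up to three vertices at once. These results do not apply to perturbed points, whose distances are highly dependent.

For squared Euclidean distances, Etscheid [5] improved the bound of [7] to $2^{O(d)}\mathrm{poly}(n,1/\sigma)$. He also gave an exponential worst-case example in the plane in which some edges are omitted (see the account in [8]). Manthey, Morawietz, van Rhijn, and Sommer [8] obtained PLS-hardness and exponentially long sequences with all edges present, but in unbounded dimension. In constant dimension, Schulman [12] computes an optimal cut in time $O(n^{d+1})$. Corollary 3 confirms the possibility, raised in [7], that FLIP can be far slower. We are not aware of an earlier published superpolynomial bound for complete instances in constant dimension, or of a nontrivial lower bound on $T_d(n,\sigma)$.

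We use three ideas from earlier work. Chains of geometrically scaled gadgets, each of which restarts its smaller neighbor, appear in the $k$-means lower bounds of Vattani [14] and of Manthey and van Rhijn [9]. Summarizing the points that do not move by a few parameters, and then examining the first moves of the others, is the central idea of [7]. Guessing such parameters from a finite grid is done in [9]; see also the approximate centers in [2].

## 2 Outline of the Analysis

Every cut defines a quadratic function on $\mathbb R^d$, which we call its *field*. The sign of the field at a point tells us which side that point prefers. In our instance the field is close to $-2Hz_2$, where $H$ is almost linear in $n$. A point close to the horizontal axis therefore behaves like a point on a line with a private threshold, which is determined by its height.

Suppose that every threshold were available. Then any move could be made improving by choosing a suitable point. To move the same point back later, we would only need the field there to have changed in the right direction. In Section 4 we design a long *plan* under these relaxed rules. It has three nested parts:

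- A recursive counter makes about $1/\sigma$ moves. Each level runs the next smaller level 25 times, while the squared distances shrink by a factor only slightly above 25. This almost exact agreement gives the exponent 1.
- A stack of about $n$ *rungs* is taken apart, and each rung restarts the counter.
- A small number of *fuel* points, each used only once, suffices to rebuild the entire stack. Hence the stack can be rebuilt about $n$ times.

In Section 5 we assign heights to the moves. The heights used by large levels must not disturb small levels. We therefore place the points on circles around the origin and repeat all moves in mirror image, so that the unwanted terms cancel exactly.

In Section 6 we add the noise. It shifts a threshold by about $n\sigma$, whereas most of our improvements are only about $\sigma$. So the intended sequence does not survive. Instead, we provide almost $n$ candidates at every scale and select, for each move, a point whose noise happens to fit.

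The upper bound in Section 7 reflects the same effect: choosing among $n$ points reduces the typical improvement by a factor of about $n$, but not by much more. To obtain the exponent 1 in $1/\sigma$, we replace the uniform grid of [9] by a net that is adapted to the means. Section 8 completes both proofs.

## 3 Preliminaries and Notation

Hidden constants may depend on $d$, and $n$ is sufficiently large. We allow means to coincide. This is harmless, because separating them slightly changes the distribution of the instance by arbitrarily little in total variation.

A cut of $x_1,\dots,x_n$ is a vector $s\in\{-1,+1\}^n$. Its *field* is
$$q(z)=\sum_j s_j\|z-x_j\|^2=m\|z\|^2-2c\cdot z+r,$$
where $m=\sum_j s_j$, $c=\sum_j s_jx_j$, and $r=\sum_j s_j\|x_j\|^2$. Its *discriminant* is $D=\|c\|^2-mr$. A move in *direction* $\varepsilon\in\{-1,+1\}$ takes a point from side $-\varepsilon$ to side $\varepsilon$. Its *improvement* is the resulting change in the weight of the cut.

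**Lemma 4.**

(a) *Moving $p$ in direction $\varepsilon$ has improvement $-\varepsilon q(p)$ and adds $2\varepsilon\|z-p\|^2$ to the field.*

(b) *Every move changes $D$ by twice its improvement.*

(c) *For all $z$, we have $\|\nabla q(z)\|^2=4(D+mq(z))$.*

*Proof.* Part (a) follows from the definition of $q$, and (c) follows from $\nabla q(z)=2(mz-c)$. For (b), note that $D=-\sum_{i<j}s_is_j\|x_i-x_j\|^2$. This is twice the weight of the cut minus the total weight of all edges. □

**Lemma 5.** *Let $x$ be a Gaussian vector with arbitrary mean and standard deviation $\sigma$. Let $g(z)=m\|z\|^2+v\cdot z+b$ and $\eta,\rho>0$.*

(a) $\Pr[\,|g(x)|\le\eta\text{ and }\|\nabla g(x)\|\ge\rho\,]=O(\eta/(\sigma\rho))$.

(b) *If $|m|\ge1$, then $\Pr[\,|g(x)|\le\eta\,]\le2\sqrt\eta/\sigma$.*

*Proof.* Each coordinate of $x$ has density at most $1/(\sigma\sqrt{2\pi})$.

In (a), some partial derivative has absolute value at least $\rho/\sqrt d$. Fix such a coordinate and condition on all others. The condition on the derivative defines at most two intervals on which $g$ is monotone. In each of them, the set where $|g|\le\eta$ has length at most $2\eta\sqrt d/\rho$. Now sum over the $d$ coordinates.

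In (b), condition on all coordinates but one. The set where $|g|\le\eta$ then has length at most $2\sqrt{2\eta}$. □

## 4 A Plan on the Line

**Definition 6.** A *plan* is a sequence of *operations*, divided into consecutive *blocks*. Each operation $t$ has a position $a(t)\in(0,1]$ and a direction $\varepsilon(t)\in\{-1,+1\}$.

- A block either consists of a single operation or is *balanced*, meaning that its directions sum to zero at every position.
- An operation is a *fuel operation*, or it *opens* or *closes* a *token*. Every token is opened once and is closed in a later block, at the same position and in the opposite direction. Its *sign* is the direction of its opening.
- The *pressure* at an operation $t$ with position $a$ is
$$\varphi(t)=\sum_{u\text{ in earlier blocks}}2\varepsilon(u)\big(a^2+a(u)^2\big)+\sum_{u\text{ earlier in the same block}}\varepsilon(u)\big(a-a(u)\big)^2 .$$
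- The *margin* of a token of sign $\varepsilon$ that is opened at $t$ and closed at $t'$ is $\varepsilon(\varphi(t')-\varphi(t))$.
- The *span* of this token consists of the blocks from that of $t$ up to, but excluding, that of $t'$. An operation in the span is *unmatched* unless it belongs to a token that is both opened and closed in the span.

The first sum in the pressure anticipates that each block will also be executed in mirror image, since $(a-a')^2+(a+a')^2=2(a^2+a'^2)$.

Fix integers $K\ge3$ and $N\ge1$, and put
$$J=2K+2,\qquad A=7J,\qquad F=350J,\qquad B=10^4J^2,\qquad \lambda=5\sqrt{J/(J-2)}\in(5,6).$$
We use the positions $a_k=\lambda^{k-K}$ for $0\le k\le K$ and the position $a_*=1/\sqrt2$. Since $\lambda^2=25(1+1/K)$, we have
$$a_0^2\ge25^{-K}/3.\tag{1}$$

**Packets.** A *packet of level $k$* consists of $J$ positive and $J$ negative open tokens at $a_k$. To *spend* it, we first perform the following balanced block.

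- (S1) Close one negative token of the packet.
- (S2) Open $25J$ negative tokens at $a_{k-1}$.
- (S3) Close the $J$ positive tokens of the packet.
- (S4) Open $25J$ positive tokens at $a_{k-1}$.
- (S5) Close the other $J-1$ negative tokens of the packet.

We then divide the new tokens into 25 packets of level $k-1$ and spend these one after another. For $k=0$, we omit (S2), (S4), and the recursion.

**Rungs.** A *rung* consists of $4A$ positive tokens at $a_*$ and $2A$ negative tokens at position $1$, so it has $42J$ tokens. To *harvest* an open rung, we do the following, with every operation in a block of its own.

- (H1) Close $A$ negative tokens of the rung.
- (H2) Open $J$ negative tokens at $a_K=1$.
- (H3) Close the $4A$ positive tokens of the rung.
- (H4) Open $J$ positive tokens at $a_K$.
- (H5) Close the other $A$ negative tokens of the rung.

We then spend the new packet of level $K$.

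**Rounds.** The plan consists of $N$ *rounds* of the following form. In (R1)–(R3), every operation is a block of its own.

- (R1) Perform $7F$ fuel operations in direction $+1$ at $a_*$ and $5F$ in direction $-1$ at position $1$.
- (R2) Open rungs $1,\dots,N$, one after another.
- (R3) Repeat (R1) with all directions reversed.
- (R4) Harvest rungs $N,\dots,1$ in this order.

**Lemma 7.** *The plan has at least $N^2\,25^K$ operations and the following properties.*

(a) *Every token at position $a$ has margin at least $16a^2$.*

(b) *Every operation $t$ satisfies $|\varphi(t)|\le BN\,a(t)^2$.*

(c) *Every span has at most $B$ unmatched operations. Every block has at most $B$ operations, and their positions differ by a factor of at most 6.*

(d) *At any time, at most $B$ open tokens lie outside rungs. The number of open tokens plus the total number of fuel operations is at most $BN$.*

*Proof.* There are $N^2$ harvests, and each spends $25^K$ packets of level 0. This gives the number of operations.

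(a) Consider what earlier blocks contribute to the pressure at position $a$. Closed tokens and complete packets contribute zero. A complete open rung contributes
$$8A(a^2+\tfrac12)-4A(a^2+1)=4Aa^2.\tag{2}$$
Step (R1) contributes $F(4a^2-3)$, which is $-F$ at $a_*$ and $+F$ at $1$. Step (R3) cancels this contribution.

While rung $i$ is being opened or harvested, including the spending of its packet, we call $\varphi(t)-4A(i-1)a(t)^2$ the *excess*. The index $i$ is the same at the opening and at the closing of any token. Hence margins can be computed from excesses.

Let $\Delta_k=(\lambda-1)^2a_k^2\in[16a_k^2,25a_k^2]$. Then $(a_k-a_{k-1})^2=\Delta_{k-1}$ and $25J\Delta_{k-1}=(J-2)\Delta_k$. In the block that spends a packet of level $k\ge1$, only the block itself contributes to the excess, with the following values.

| Step | (S1) | (S2) | (S3) | (S4) | (S5) |
|---|---|---|---|---|---|
| Excess | $0$ | $\Delta_{k-1}$ | $-(J-2)\Delta_k$ | $-(J-1)\Delta_{k-1}$ | $0$ |

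For $k=0$ all excesses are zero. Thus, on every level $k$, negative tokens are closed at excess $0$ and positive tokens at excess at least $-(J-2)\Delta_k$. For $k<K$ they were opened at excess $\Delta_k$ and $-(J-1)\Delta_k$, respectively. Both margins are at least $\Delta_k\ge16a_k^2$.

Now consider level $K$. In (H2), the open part of the rung contributes $8A$, so the excess is at least $8A-4J=52J$. In (H4), the open part of the rung contributes $-4A$ and the new tokens contribute at most zero, so the excess is at most $-28J$. Since $(J-2)\Delta_K\le25J$, both margins are at least $3J\ge16$.

Finally, consider a token of a rung. Step (R3) adds $F$ to its margin, for either sign. All other contributions to the excess come from at most $42J$ open tokens at its opening and at most $44J$ at its closing. Each has absolute value at most 4. So the margin is at least $F-344J=6J\ge16$.

(b) Complete rungs contribute at most $28JNa^2$. In a balanced block, the rest has absolute value at most $25Ja^2$ by the table. In every other block we have $a^2\ge1/2$. There, after cancellation, the rest comes from at most $12F+44J=4244J$ operations, each contributing at most $8a^2$ in absolute value. The claim follows because $B\ge80000J$.

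(c) A block has at most $52J$ operations, and $\lambda<6$. The span of a token of level $k<K$ consists of its opening block and the complete spending of some packets created there. So all its unmatched operations lie in the opening block. The span of a token of level $K$ has at most $44J$ operations. In the span of a token of rung $i$, all later rungs of the round are opened and completely harvested. This leaves at most $42J+12F+2J\le B$ unmatched operations.

(d) At most $2J+50JK\le25J^2$ tokens are open outside rungs, and at most $42JN$ in rungs. There are $24FN=8400JN$ fuel operations. □

## 5 From the Line to the Plane

Let $M\ge1$ and $H\ge3200B^2N$ be integers. We place all means in the unit disc of the first two coordinates and rescale in Section 8. The means and the initial cut are as follows.

- *Anchors.* There are $H$ means at $(0,\frac12)$ on side $+1$ and $H$ means at $(0,-\frac12)$ on side $-1$.
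- *Pools.* For each of the $K+2$ positions $a$, the pool of $a$ has the *sites* $(\pm\sqrt{a^2-y^2},\,y)$, where $y=ia^2/(4H)$ for an integer $i$ with $|i|\le H$. Each site carries $M$ means on each side.
- *Fuel.* Each fuel operation with position $a$ and direction $\varepsilon$ has its own two sites $(\pm\sqrt{a^2-1/4},\,\varepsilon/2)$. Each again carries $M$ means on each side.
- *Padding.* All remaining means lie at the origin and are split as evenly as possible.

Without noise, the initial field is $m_0\|z\|^2-2Hz_2$ with $|m_0|\le1$.

We will give every operation $t$ a *height* $y(t)$. This determines a right site $p(t)=(\sqrt{a(t)^2-y(t)^2},\,y(t))$ and its mirror image $\bar p(t)$ in the vertical axis. A fuel operation has height $\varepsilon(t)/2$, and the two operations of a token have the same height.

The *ideal run* processes the plan block by block. For each operation $t$ of a block, in order, it makes a move at $p(t)$ in direction $\varepsilon(t)$. It then does the same at the sites $\bar p(t)$. This run is a formal device: its fields and improvements are defined by Lemma 4(a), whether or not an unused point is available at the site. Actual points are supplied in Section 6.

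Let $\beta=4BN/H\le1/(800B)$.

**Lemma 8.** *Every token at position $a$ can be given a height $y$ from its pool, with $|y|\le\beta a^2$, such that the following holds in the ideal run. Opening moves at position $a$ have improvement in $[3a^2,15a^2]$, closing moves have improvement at least $9a^2$, and fuel moves have improvement at least $H/4$.*

*Proof.* The two moves of an operation $u$ together add
$$4\varepsilon(u)\big(\|z\|^2+a(u)^2-2y(u)z_2\big)\tag{3}$$
to the field. Define
$$h(t)=H+4\sum_{u\text{ in earlier blocks}}\varepsilon(u)y(u),\qquad G(t)=2\varepsilon(t)\big(h(t)y(t)-\varphi(t)\big).$$
All heights have absolute value at most $1/2$, and closed tokens cancel. So Lemma 7(d) gives $|h(t)-H|\le2BN\le H/2$.

*Choice of heights.* We treat the openings in order. At an opening $t$ with position $a$, we choose $y(t)$ such that $G(t)\in[12a^2,13a^2]$. By Lemma 7(b), every real solution satisfies $|y(t)|\le2(BN+7)a^2/H\le\beta a^2$. Consecutive heights of the pool change $G(t)$ by at most $a^2$, so one of them is a solution.

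*Comparison with $G$.* We claim that both moves of any operation $t$ with position $a$ have improvement in $[G(t)-9a^2,\,G(t)+2a^2]$. By (3), the field at $p(t)$ just before its move is
$$2\varphi(t)-2h(t)y(t)+m_0a^2+2\sum_{u}\varepsilon(u)\Big(\|p(t)-p(u)\|^2-(a-a(u))^2\Big),\tag{4}$$
where $u$ ranges over the earlier operations of the same block. By symmetry, the field at $\bar p(t)$ just before its move is (4) plus
$$2\sum_{u\text{ in the block}}\varepsilon(u)\|\bar p(t)-p(u)\|^2.\tag{5}$$

If the block is a single operation, the sum in (4) is empty, and (5) lowers the improvement by an amount in $[0,8a^2]$. The claim follows in this case.

A balanced block contains no fuel operations. For each of its operations $u$, the site $p(u)$ is within $2|y(u)|\le2\beta a(u)$ of $(a(u),0)$, and $a(u)\le6a$. Hence $\|p(t)-p(u)\|^2$ and $\|\bar p(t)-p(u)\|^2$ differ from $(a-a(u))^2$ and $(a+a(u))^2$, respectively, by at most $14\beta a\cdot14a\le200\beta a^2$. Balance gives $\sum_u\varepsilon(u)(a+a(u))^2=0$, where the sum is over the whole block. So the last term of (4) and the term (5) have total absolute value at most $800B\beta a^2\le a^2$. This proves the claim.

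*Conclusion.* The statement about openings is now immediate. If a token of sign $\varepsilon$ and height $y$ is opened at $t$ and closed at $t'$, then
$$G(t)+G(t')=2\varepsilon\big(\varphi(t')-\varphi(t)\big)-2\varepsilon y\big(h(t')-h(t)\big).$$
Lemma 7(c) gives $|h(t')-h(t)|\le2B$. By Lemma 7(a), the right-hand side is thus at least $32a^2-4B\beta a^2\ge31a^2$. Hence $G(t')\ge18a^2$. For a fuel operation, $G(t)\ge H/2-2BN\ge H/4+9$. □

## 6 Adding the Noise

We now perturb the means of Section 5 with standard deviation $\tilde\sigma\le2$. Let $C\ge3200$ be a sufficiently large constant that depends only on $d$. In this section, hidden constants do not depend on $C$. We assume that $\tau\in(0,\tilde\sigma]$ satisfies
$$a_0^2\ge CB\tau,\qquad H\ge C\big(B^2N+n^{3/5}\tilde\sigma/\tau\big),\qquad M\ge C(\tilde\sigma/\tau)^d(B+\log n).\tag{6}$$

A point $p$ is *near* a site $z$ if $p=z+\tau w$ for some $w\in[-1,1]^d$. If $p$ is near $z$ and $p'$ is near $z'$, then
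$$\big|\,\|p-p'\|^2-\|z-z'\|^2\big|\le12\sqrt d\,\tau.\tag{7}$$
We call a function $g(w)=w_2+\alpha\|w\|^2+v\cdot w+b$ *flat* if $\alpha$, $b$, and all entries of $v$ have absolute value at most $1/(10d)$. For a position $a$, let $\gamma_a=\min\{1/2,\ a^2/(2H\tau)\}$.

**Lemma 9.** *With probability $1-O(n^{-1/5})$, all of the following statements hold.*

(a) *The perturbed and the ideal initial field differ by an affine function whose coefficients are $O(n^{3/5}\tilde\sigma)$.*

(b) *For every fuel site and each side, one of the site's own points starts on that side and is near the site.*

(c) *For every position $a$, every site $z$ of its pool, every flat $g$, and each side, more than $12B$ points of the pool start on that side and have the form $z+\tau w$ with $w\in[-1,1]^d$ and $|g(w)|\le\gamma_a$.*

*Proof.* (a) If $\mu_j$ are the means and $\xi_j$ the noise vectors, the difference is
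$$-2z\cdot\sum_js_j\xi_j+\sum_js_j\big(2\mu_j\cdot\xi_j+\|\xi_j\|^2\big).$$
Since $|\sum_js_j|\le1$, every coefficient has expectation $O(\tilde\sigma)$ and variance $O(n\tilde\sigma^2)$. Apply Chebyshev's inequality.

(b) Each point is near its mean with probability $\Omega((\tau/\tilde\sigma)^d)$. By (6), the statement fails for a given site and side with probability $n^{-\Omega(C)}$.

(c) Fix $a$, $z$, $g$, and the side, and write $\gamma=\gamma_a$. On $[-1,1]^d$ we have $|g(w)-w_2|\le1/4$ and $\partial g/\partial w_2\in[1/2,2]$. So for each choice of the other coordinates, the values of $w_2$ with $|g(w)|\le\gamma/2$ form an interval of length at least $\gamma/2$. The corresponding region $R$ of points $z+\tau w$ has volume at least $\gamma\tau^d$.

Consecutive sites on an arc of the pool are at distance at most $a^2/(2H)$, and $\tau\le a^2$. Hence at least $\max\{1,H\tau/a^2\}=1/(2\gamma)$ sites are within distance $\tau$ of $z$. The points of these sites have density $\Omega(\tilde\sigma^{-d})$ throughout $R$. The expected number of points in $R$ that start on the given side is therefore
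$$\Omega\big(M(\tau/\tilde\sigma)^d\big)=\Omega\big(C(B+\log n)\big).$$
By a Chernoff bound, this number exceeds $12B$ except with probability $n^{-\Omega(C)}$.

We take a union bound over all sites, both sides, and the $n^{O(1)}$ flat functions for which $\alpha$, $b$, and the entries of $v$ are multiples of $1/(20dn)$. On $[-1,1]^d$, every flat function is within $1/(4n)$ of one of these. This suffices, because $\tau\le a^2$ and $H\le n$ imply $\gamma/2\ge1/(4n)$. □

Part (c) holds for all flat functions simultaneously. We may therefore apply it to functions that depend on the noise.

**Lemma 10.** *If the statements of Lemma 9 hold, then the perturbed instance has an improving sequence from the initial cut with one move for every move of the ideal run.*

*Proof.* We construct the sequence by induction, replacing each ideal move at a site $z$ by a move of a point near $z$ in the same direction. A closing move returns the point used by the corresponding opening move. We say that these two moves *cancel* and that the point is *held* between them. A pool point that is not held is on its initial side.

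Let $q$ and $\tilde q$ be the current ideal and actual fields, and let $z$ be the next site. By Lemma 7(d), at most $2BN$ moves so far are uncancelled. Hence $q$ has leading coefficient $O(BN)$, and $\nabla q(z)$ is within $O(BN)$ of $(0,-2H,0,\dots,0)$. Moreover, $\tilde q-q$ is affine with coefficients $O(n^{3/5}\tilde\sigma+BN\tau)$. Consider
$$g(w)=\frac{q(z)-\tilde q(z+\tau w)}{2H\tau}.$$
Expanding shows that $g(w)=w_2+\alpha\|w\|^2+v\cdot w+b$, where $\alpha$, $v$, and $b$ are of size $O((BN+n^{3/5}\tilde\sigma/\tau)/H)=O(1/C)$. So $g$ is flat. We distinguish the three kinds of moves.

*Fuel moves.* Take a point $p$ on the required side from Lemma 9(b). Since $|g|\le5/4$ on $[-1,1]^d$, we have $|\tilde q(p)-q(z)|\le3H\tau<H/4$. By Lemma 8, the move is improving.

*Opening moves.* Let $a$ be the position. Lemma 9(c) provides more than $12B$ *candidates* $p$ in the pool. They start on the required side, are near $z$, and satisfy
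$$|\tilde q(p)-q(z)|\le a^2.\tag{8}$$
By Lemma 8, moving any candidate that is not held is improving, and every candidate satisfies $|\tilde q(p)|\le16$. It remains to find a candidate that is not held.

Tokens outside rungs hold at most $2B$ points. Points held by rungs matter only if $a\in\{a_*,1\}$. In that case we are opening some rung $i$, or we are in step (H2) or (H4) of its harvest. Suppose that a candidate $p$ is held by rung $i'\le i$. We had $|\tilde q(p)|\le16$ when $p$ was moved, and the same holds now.

The uncancelled moves since then are those of the complete rungs strictly between $i'$ and $i$, together with at most $2(42J+42J+12F+2J)<10^4J$ others. Each of the others changes $\tilde q(p)$ by at most 10. By (2) and (3), a complete rung raises the ideal field at the site for which $p$ was chosen by at least $4A-48A\beta^2\ge3A$. It consists of $12A$ moves, so by (7) it raises $\tilde q(p)$ by at least $2A=14J$. Therefore
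$$14J(i-i'-1)\le32+10^5J,$$
which gives $i-i'<7200$. Thus rungs hold at most $7200\cdot84J\le10B$ candidates, and some candidate is not held.

*Closing moves.* Let $p$ be the point to be returned and $a$ the position. Inequality (8) held at its opening. Since then, each of the two fields has changed by the contribution of the token's span, minus that of a prefix of the opening block, plus that of a prefix of the closing block. By Lemma 7(c), at most $6B$ moves remain after cancellation. By (7) and (6), we now have
$$|\tilde q(p)-q(z)|\le a^2+6B\cdot24\sqrt d\,\tau\le2a^2.$$
By Lemma 8, the move is improving. □

## 7 Sequences with Small Improvements

We turn to the upper bound. Let $x_i=\mu_i+\xi_i$ with arbitrary means $\mu_i\in[0,1]^d$ and standard deviation $\sigma\le1$. Let $\mathcal E$ be the event that $\sum_i\|\xi_i\|^2\le8dn\sigma^2$. Markov's inequality applied to $\exp(\sum_i\|\xi_i\|^2/(4\sigma^2))$ gives
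$$\Pr[\neg\mathcal E]\le2^{dn/2}e^{-2dn}\le2^{-n}.$$
On $\mathcal E$ we have $\|\xi_i\|=O(\sigma\sqrt n)$ and $\sum_i\|x_i\|^2=O(n)$. Consequently, every cut satisfies $\|c\|,|r|=O(n)$ and $|D|=O(n^2)$.

A *$k$-segment* is a sequence of consecutive improving moves in which exactly $k$ distinct points move. It has fewer than $2^k$ moves, because no cut can repeat.

**Lemma 11.** *Let $\rho>0$ and $0<\eta\le\rho^2/(2n)$, and suppose that $\delta:=\eta/(\sigma\rho)\le1$. Consider the event that $\mathcal E$ holds and some $k$-segment starts at a cut with $D\ge\rho^2$ and has only improvements of at most $\eta$. For a constant $C_1=C_1(d)$, its probability is at most*
$$(2n+1)\,\big(C_1n3^k\delta\big)^k\left(\frac{C_1n^3}{\delta\rho}\right)^{d+1}.$$

*Proof.* We may assume $k\le n$ and $\rho=O(n)$, since otherwise the event is empty. In particular, $\eta=O(\sigma n)$.

Rename the moving points $x_1,\dots,x_k$ in the order of their first moves. Just before the first move of $x_i$, the field is
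$$q_i(z)=m\|z\|^2+\ell(z)+\sum_{j<i}\alpha_{ij}\|z-x_j\|^2,$$
where $m\|z\|^2+\ell(z)$ is the field at the start, $\ell$ is affine, and $\alpha_{ij}\in\{-2,0,2\}$. There are at most $(2n+1)n^k3^{k^2}$ choices of $m$, the ordered points, and the $\alpha_{ij}$. Fix one of them. On the event in question, Lemma 4 gives
$$|q_i(x_i)|\le\eta\qquad\text{and}\qquad\|\nabla q_i(x_i)\|^2\ge4(\rho^2-n\eta)\ge2\rho^2.\tag{9}$$

On $\mathcal E$, replacing $x_1,\dots,x_k$ by their means while keeping $\ell$ changes $q_i(x_i)$ by $O(\sigma n^2)$. So, for a suitable constant $C_2$, the function $\ell$ lies in the set $P$ of affine functions satisfying
$$\|\nabla\ell\|\le C_2n\quad\text{and}\quad\Big|m\|\mu_i\|^2+\ell(\mu_i)+\sum_{j<i}\alpha_{ij}\|\mu_i-\mu_j\|^2\Big|\le C_2\sigma n^2\quad\text{for all }i\le k.$$
The set $P$ does not depend on the noise. Equip the $(d+1)$-dimensional space of affine functions with the norm
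$$\|f\|_*=\max\{\sigma\|\nabla f\|,\ |f(\mu_1)|,\dots,|f(\mu_k)|\}.$$
In this norm, $P$ has diameter $O(\sigma n^2)$. By the usual volume argument, for any constant $C_3$ it has a net of radius $\eta/(C_3\sqrt n)$ and size at most $O(\sigma n^3/\eta)^{d+1}=O(n^3/(\delta\rho))^{d+1}$.

Let $\ell'$ be a net element closest to $\ell$, and let $q_i'$ be $q_i$ with $\ell'$ in place of $\ell$. If $C_3$ is large enough, then on $\mathcal E$ we have $|(\ell-\ell')(x_i)|\le\eta$ and $\|\nabla(\ell-\ell')\|\le\rho/4$. So (9) implies
$$|q_i'(x_i)|\le2\eta\quad\text{and}\quad\|\nabla q_i'(x_i)\|\ge\rho\qquad\text{for all }i\le k.$$

For a fixed net element, $q_i'$ depends only on $x_1,\dots,x_{i-1}$. We reveal the points in order, without conditioning on $\mathcal E$. By Lemma 5(a), all these conditions hold with probability $O(\delta)^k$. A union bound over the net and the fixed choices completes the proof. □

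## 8 Bounding the Expected Number of Steps

*Proof (Theorem 1).* The map $z\mapsto(z+(1,\dots,1))/2$ takes our means into $[0,1]^d$ and preserves improving moves. It therefore suffices to use the construction with $\tilde\sigma=2\sigma$.

Let $L=\log(n/\sigma)=O(n^{1/8})$. Put $\tau=\kappa\tilde\sigma$, and let $K$ be the largest integer with
$$3\cdot25^K\cdot CB\tau\le1,\qquad\text{where }B=10^4(2K+2)^2.$$
We choose the constant $\kappa\in(0,1]$ so small that $K\ge3$ for all $\sigma\le1$. By (1), the first condition of (6) holds. We also have $K=O(L)$ and $B=O(L^2)$, and the maximality of $K$ gives $25^K=\Omega(1/(\sigma L^2))$.

Choose $M=O(L^2)$ so that the third condition of (6) holds. As long as $BN\le H$, the anchors, pools, and fuel need $O(KHM)=O(L^3H)$ means. We can therefore take $H=\Theta(n/L^3)$ and
$$N=\lfloor H/(2CB^2)\rfloor=\Omega(n/L^7),$$
which is at least 1 for large $n$. Since $H=\Omega(n^{5/8})$, the second condition of (6) holds as well.

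By Lemmas 7, 9, and 10, with probability $1-O(n^{-1/5})$ there is an improving sequence of length at least $N^2\,25^K=\Omega(n^2/(\sigma L^{16}))$. □

*Proof (Theorem 2).* Every improving sequence has fewer than $2^n$ steps, so the event $\neg\mathcal E$ contributes at most 1 to the expectation. Put $D_0=\sigma^24^{-n}$. On $\mathcal E$, we classify the steps by the discriminant of the cut at which they start. This value increases along the sequence.

*Steps with $D<-D_0$.* Lemma 4(c) gives $|q(z)|\ge|D|/n$ for all $z$. So each step increases $D$ by at least $2|D|/n$. There are $O(n\log(n^2/D_0))=O(n^2/\sigma)$ such steps.

*Steps with $|D|\le D_0$.* Fix a cut. As a function of $x_i$, its discriminant has the form considered in Lemma 5, with leading coefficient $1-s_im$. Since $n\ge2$, this integer is nonzero for some $i$. By Lemma 5(b), $\Pr[|D|\le D_0]\le2^{1-n}$. Hence the expected number of such cuts is at most 2.

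*Steps with $D>D_0$.* We cover this range by the intervals $[\rho^2,4\rho^2)$, where $\rho=2^j\sqrt{D_0}$ with $j\ge0$ and $\rho=O(n)$. There are $O(n+\log(1/\sigma))=O(n/\sigma)$ such intervals. Let
$$k=\lceil\sqrt{\log n}\,\rceil+3(d+1).$$
Let $Z_\rho$ be the largest number of consecutive $k$-segments in an improving sequence whose discriminants stay in $[\rho^2,4\rho^2)$, and set $Z_\rho=0$ if $\mathcal E$ fails. On $\mathcal E$, at most $2^k(Z_\rho+1)$ steps of any improving sequence start in this interval.

For a number $\Gamma\ge1$ chosen below, put
$$t_\rho=\Gamma n^{3/2}\rho^{1/2}/\sigma+4n\qquad\text{and}\qquad\nu=\sqrt{\rho/n}=O(1).$$
Let $\theta\ge1$. If $Z_\rho\ge\theta t_\rho$, then in some $k$-segment all improvements are at most $\eta=2\rho^2/(\theta t_\rho)$. We have $\eta\le\rho^2/(2n)$ and
$$\delta=\frac{\eta}{\sigma\rho}\le\frac{2\nu}{\theta\Gamma n}\le1.$$
The bound in Lemma 11 is increasing in $\delta$, so
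$$\Pr[Z_\rho\ge\theta t_\rho]\le(2n+1)\left(\frac{2C_13^k\nu}{\theta\Gamma}\right)^k\left(\frac{C_1n^3\theta\Gamma}{2\nu^3}\right)^{d+1}\le2^{O(k^2)}(\theta\Gamma)^{-k/2}.$$
The last inequality uses $k\ge3(d+1)$ and $\log n\le k^2$.

For a suitable $\Gamma=2^{O(k)}$, independent of $\rho$, this probability is at most $\theta^{-2}$. Integrating gives $\mathbf E[Z_\rho]\le2t_\rho$. The values $\rho^{1/2}$ form a geometric sequence with sum $O(\sqrt n)$. Hence the expected number of steps in this range is at most
$$2^k\sum_\rho(2t_\rho+1)=O\big(2^k\,\Gamma\,n^2/\sigma\big)=2^{O(\sqrt{\log n})}\cdot n^2/\sigma.$$
Adding the three ranges proves the theorem. □

## 9 Concluding Remarks

In every constant dimension $d\ge2$, a bound $T_d(n,\sigma)=O(n^\alpha\sigma^{-\alpha'})$ that is valid for all $\sigma\le1$ requires $\alpha\ge2$ and $\alpha'\ge1$. Conversely, such a bound holds with $\alpha'=1$ and any $\alpha>2$. We do not know whether the factor $2^{O(\sqrt{\log n})}$ in Theorem 2 can be replaced by a polylogarithmic one. We have not tried to optimize the exponents $16$ and $1/8$ in Theorem 1.

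Our construction uses the second coordinate to supply thresholds, so it does not cover points on a line. It also uses the freedom to select, among many improving moves, one with a very small improvement. A substantially better guarantee for FLIP in dimension two or more must therefore restrict the pivot rule, the initial cut, or the instances.
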